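# The optimal rate of alternating projections under intrinsic transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two closed sets in a Euclidean space that are intrinsically transversal with constant $\kappa\in(0,1)$, Drusvyatskiy, Ioffe and Lewis proved that alternating projections converge locally at any linear rate exceeding $1-\kappa^2$. We find the best possible rate for every such $\kappa$, and construct two closed sets in the plane that attain it at every step. The optimal rate is $1-\kappa^2-\frac7{12}\kappa^4+O(\kappa^6)$ for small $\kappa$, and is exponentially small but positive as $\kappa\to1$. For semi-algebraic sets, the optimal asymptotic rate is instead $\max\{1-2\kappa^2,0\}$.

## 1. The constant of transversality

The angle between two intersecting lines tells us exactly how fast we approach their common point by projecting back and forth: each projection multiplies the distance by the cosine. For arbitrary closed sets, variational analysis offers a substitute for this angle. Our aim is to find the corresponding substitute for the cosine.

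Consider a closed set $X$ in a Euclidean space $\mathbf E$. We write $d(y,X)$ for the distance from $y$ to $X$, and $P_X(y)$ for the set of nearest points. When $x\in P_X(y)$, nonnegative multiples of $y-x$ are *proximal normals* at $x$. The *normal cone* $N_X(x)$ collects the limits of proximal normals at points of $X$ tending to $x$.

Following Drusvyatskiy, Ioffe and Lewis [4], we call two closed sets $X,Y$ *intrinsically transversal* at a common point, *with constant* $\kappa$, if all nearby points $x\in X\setminus Y$ and $y\in Y\setminus X$ satisfy
$$
\max\big\{d(u,N_Y(y)),\ d(u,-N_X(x))\big\}\ \ge\ \kappa,\qquad\text{where } u=\frac{x-y}{|x-y|}. \tag{1.1}
$$
Throughout, we fix $\kappa\in(0,1)$ and write
$$
\kappa=\sin\alpha,\qquad \tau=\tan\alpha,\qquad 0<\alpha<\tfrac\pi2 .
$$
For example, two lines meeting at an angle $2\alpha\le\frac\pi2$ have constant $\kappa$, and the cosine of their angle is $1-2\kappa^2$.

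Intrinsic transversality is weaker than classical transversality, and asks for no regularity of either set. Its relationships with other conditions are studied in [9, 10, 13, 14].

## 2. Rates for alternating projections

A sequence of *alternating projections* starts at a point $z_0\in X$, and satisfies $z_{m+1}\in P_Y(z_m)$ for even $m$ and $z_{m+1}\in P_X(z_m)$ for odd $m$. It converges to $\bar z$ with *R-linear rate* $r$ if $|z_m-\bar z|=O(r^m)$. Rates are thus counted per projection.

For subspaces, the exact rate is classical [8]. Linear convergence for transversal manifolds was proved in [12], and was extended in [2, 11] to pairs in which one set is suitably regular. The main result of [4] dispenses with regularity: under intrinsic transversality, the method converges locally with any R-linear rate exceeding $1-\kappa^2$. Related work treats tangential intersections [14], inexact projections [6, 10], and necessary conditions [13]. As far as we know, the best rate under the hypothesis of [4] has not been determined.

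The example of two lines suggests that the estimate $1-\kappa^2$ wastes a factor of two in the number of iterations when $\kappa$ is small. We show that its leading term is in fact correct, although the estimate itself is never optimal.

To state the result, let $\psi$ be the unique solution in $(0,\alpha)$ of
$$
\big(\sin2\alpha-\kappa e^{-\alpha\tau}\big)e^{\tau\psi}=\min\{\sin2\alpha,\ \sin(2\alpha-\psi)\}, \tag{2.1}
$$
and define
$$
\rho=\rho(\kappa)=\max\Big\{1-\frac{\sin(\alpha-\psi)}{\sin\alpha},\ 2\sin\frac\psi2\Big\}. \tag{2.2}
$$

**Theorem 2.1 (Optimal rate).** *The following hold for every $\kappa\in(0,1)$.*

*(a) If two closed sets in a Euclidean space are intrinsically transversal at a point with constant $\kappa$, then every sequence of alternating projections starting sufficiently near that point converges to a common point with R-linear rate $\rho(\kappa)$.*

*(b) There exist closed sets $X,Y\subset\mathbf R^2$, satisfying (1.1) for all $x\in X\setminus Y$ and $y\in Y\setminus X$, a point $\bar z\in X\cap Y$, and a sequence of alternating projections with*
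$$
|z_m-\bar z|=\rho(\kappa)^m|z_0-\bar z|>0\qquad(m=0,1,2,\dots).
$$

*(c) For any $\kappa'\in(0,\kappa)$, the same sequence arises, with all its projections unique, from two closed sets that are intrinsically transversal at $\bar z$ with constant $\kappa'$.*

Embedding the plane in a larger space preserves (1.1), so $\rho(\kappa)$ is the optimal rate in every dimension greater than one. Since $\rho$ is continuous, part (c) shows that no rule for choosing among nearest points guarantees a better rate. The theorem concerns the constant in (1.1): we make no claim of optimality under the stronger assumption of classical transversality.

At the two ends of the range, we have
$$
\rho(\kappa)=1-\kappa^2-\tfrac7{12}\kappa^4+O(\kappa^6)\quad(\kappa\downarrow0),
\qquad
\rho(\kappa)\sim\frac e2\exp\Big(\frac{-\pi}{2\sqrt{1-\kappa^2}}\Big)\quad(\kappa\uparrow1). \tag{2.3}
$$
In the last section we show that semi-algebraic sets are asymptotically no worse than lines. The following rounded values compare the three rates.

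| $\kappa$ | bound in [4] | optimal, closed sets | optimal, semi-algebraic sets |
|---|---|---|---|
| $1/2$ | $0.750$ | $0.715$ | $0.500$ |
| $1/\sqrt2$ | $0.500$ | $0.382$ | $0$ |
| $9/10$ | $0.190$ | $0.058$ | $0$ |

Our upper bound starts from the idea in [4] of reading (1.1) as a statement about slopes. That paper fixes a point in one set and seeks a closer point in the other. We move both points, along a descent curve in the spirit of [5]. The extremal motion then supplies the boundaries of the sets in part (b). The iterates there follow a spiral, a device used by Bauschke and Noll [3] for the different purpose of exhibiting nonconvergence.

## 3. Two plane curves

We identify $\mathbf R^2$ with $\mathbf C$, keeping the real inner product. In this section, the point $1$ plays the role of an iterate, and $0$ that of its projection.

Differentiation in $\alpha$ shows $\alpha\tan\alpha+2\log\cos\alpha\ge0$, so
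$$
e^{-\alpha\tau}\le\cos^2\alpha .
$$
As $\psi$ runs over $[0,\alpha]$, the left side of (2.1) strictly increases, and the right side does not increase. The left side is the smaller at $0$. At $\alpha$ it equals $\kappa(2e^{\alpha\tau}\cos\alpha-1)>\kappa$, so it is the larger. Hence $\psi$ and $\rho$ are well defined, and depend continuously on $\kappa$.

For real $\phi$, define the unit vectors
$$
n_\phi=e^{-i\phi},\qquad u_\phi=e^{i(\alpha-\phi)},\qquad \nu_\phi=e^{i(2\alpha-\phi)},
$$
and set
$$
v_\phi=1-n_\phi,\qquad
\ell_\phi=2\cos\alpha-(2\cos\alpha-e^{-\alpha\tau})e^{\tau\phi},\qquad
w_\phi=v_\phi+\ell_\phi u_\phi .
$$
For $0<\phi\le\pi$, the point $v_\phi$ lies on the unit circle centred at $1$, and has modulus $2\sin\frac\phi2$ and argument $\frac\pi2-\frac\phi2$. Dropping subscripts, we record the identities
$$
u=(\cos\alpha)\nu-\kappa\, i\nu=(\cos\alpha)n+\kappa\, in, \tag{3.1}
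$$
$$
|v+tu-1|^2=1-t(2\cos\alpha-t),\qquad \langle v,u\rangle=\cos(\alpha-\phi)-\cos\alpha. \tag{3.2}
$$
In particular, $\langle v,u\rangle\ge0$ for $0\le\phi\le\psi$.

**Lemma 3.1.** *On the interval $0\le\phi\le\psi$, the following hold.*

*(a) We have $0\le\ell\le\ell_0=e^{-\alpha\tau}$. The derivatives are*
$$
v'=in,\qquad w'=c\,i\nu,\qquad \ell'=-\kappa(1+c),\qquad\text{where } c=1-\frac{\ell}{\cos\alpha}\in(0,1].
$$

*(b) The argument of $w_\phi$ strictly increases from $\alpha$, and never exceeds $2\alpha-\phi$. Its modulus decreases from $\ell_0$ to $\rho$, and $\ell_0\le\rho+\kappa\psi$. Moreover, $|w_\phi-1|<1$ unless $\ell_\phi=0$.*

*(c) Either $\ell_\psi=0$ or $w_\psi=\rho\nu_\psi$.*

*(d) The angle $\chi=2\arcsin\frac\rho2$ satisfies $\psi\le\chi\le\frac\pi2-\alpha$. In particular, $\psi<\frac\pi4$.*

**Proof.** The left side of (2.1), evaluated at $\phi$, is $g=\sin2\alpha-\kappa\ell$. On $[0,\psi]$ it exceeds neither $\sin2\alpha$ nor $\sin(2\alpha-\phi)$. Thus $\ell\ge0$, and differentiation gives the rest of (a). Next,
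$$
\langle w,\nu\rangle=\cos(2\alpha-\phi)-\cos2\alpha+\ell\cos\alpha>0,\qquad
\langle w,i\nu\rangle=g-\sin(2\alpha-\phi)\le0 .
$$
Since $w'=c\,i\nu$, the claims about $\arg w$ follow. The angle between $w$ and $\nu$ is therefore at most $\alpha$, so $-\kappa\le|w|'\le0$. The claim about $|w-1|$ follows from (3.2).

At $\phi=\psi$, equation (2.1) says that either $\ell=0$ or $w=|w|\nu$. We also have
$$
|w|\ge|v|=2\sin\tfrac\psi2,\qquad
\kappa|w|\ge\langle w,iu\rangle=\langle v,iu\rangle=\kappa-\sin(\alpha-\psi).
$$
The first inequality is an equation when $\ell=0$, and the second when $w=|w|\nu$. Hence $|w_\psi|=\rho$, completing (b) and (c). Part (d) follows from $2\sin\frac\psi2\le\rho\le\cos\alpha\le2\sin(\frac\pi4-\frac\alpha2)$. ∎

The circles $|z|=\rho$ and $|z-1|=1$ cross at $v_\chi$. Thus, in the upper half-plane,
$$
|z|\ge\rho\ \text{ and }\ |z-1|\le1\quad\Longrightarrow\quad \arg z\le\tfrac\pi2-\tfrac\chi2. \tag{3.3}
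$$
This applies in particular to $w_\psi$.

We also need to locate points relative to the line $v_\phi+\mathbf Ru_\phi$, which contains $w_\phi$. That line is the zero set of the function
$$
h_\phi(z)=\langle z-v_\phi,iu_\phi\rangle=\langle z-1,iu_\phi\rangle-\kappa .
$$
Note that $h_0(z)\ge0$ whenever $\alpha\le\arg z\le\pi$, and that $h_\psi(0)<0$.

**Lemma 3.2.** *Suppose $0\le\phi\le\phi'\le\chi$.*

*(a) If $h_0(z)\ge0$ and $h_{\phi'}(z)\ge0$, then $h_\phi(z)\ge0$.*

*(b) If $|z-1|\ge1$ and $\alpha\le\arg z\le\frac\pi2-\frac\phi2$, then $h_\phi(z)\ge0$.*

*(c) If $|z|\ge\rho$ and $\arg w_\psi\le\arg z\le\pi-\psi$, then $h_\psi(z)\ge0$.*

**Proof.** Part (a) holds because $u_\phi$ is a nonnegative combination of $u_0$ and $u_{\phi'}$, with coefficients summing to at least one.

In (b) we may assume $\phi>0$. Then $z=tv_\omega$ with $t\ge1$ and $\phi\le\omega\le\pi-2\alpha$. The function $h_\phi$ increases along the ray through $z$, so
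$$
h_\phi(z)\ge h_\phi(v_\omega)=\sin(\alpha+\omega-\phi)-\kappa\ge0 .
$$

For (c), put $\theta=\alpha-\psi$. Then $h_\psi(z)=|z|\sin(\arg z-\theta)-\rho\sin(\arg w_\psi-\theta)$. The second angle lies in $[0,\alpha]$, and the first lies between the second and $\pi-\alpha$. ∎

## 4. Pursuit and distance decrease

Imagine two points pursuing each other, so that their separation falls by at least $\kappa$ per unit of distance that either one travels. One of them must stay outside a disc. The following tool compares any such motion with the pair $(w_\phi,v_\phi)$.

**Theorem 4.1 (Comparison).** *Consider Lipschitz functions $L\colon[t_0,T]\to\mathbf R$ and $W,V\colon[t_0,T]\to\mathbf C$ satisfying*
$$
L'+\kappa|W'|+\kappa|V'|\le0\ \text{ a.e.},\qquad |W-V|\le L,\qquad |V-1|\ge1,\qquad \operatorname{Im}V\ge0, \tag{4.1}
$$
*with initial conditions*
$$
V(t_0)=0,\qquad W(t_0)=L(t_0)e^{i\alpha},\qquad L(t_0)\le\ell_0. \tag{4.2}
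$$
*If $V(T)=v_\psi-\sigma u_\psi$ for some $\sigma\ge0$, and $W(T)$ lies in the closed first quadrant, then $|W(T)|\le\rho$.*

**Proof.** For $0\le\phi\le\psi$, define
$$
E_\phi(L,W,V)=L-\ell_\phi+\kappa\langle i\nu_\phi,W-w_\phi\rangle+\kappa\langle in_\phi,V-v_\phi\rangle .
$$
For fixed $\phi$, this quantity does not increase along the motion. Lemma 3.1(a) gives
$$
\partial_\phi E=\kappa\langle\nu,W-w\rangle+\kappa\langle n,V-v\rangle .
$$
On the other hand, the inequality $L\ge\langle u,W-V\rangle$ and (3.1) give
$$
E\ge\cos\alpha\,\big(\langle\nu,W-w\rangle-\langle n,V-v\rangle\big).
$$
Together these yield the key estimate
$$
\partial_\phi E\ \le\ \tau E+2\kappa\langle n_\phi,V-v_\phi\rangle. \tag{4.3}
$$

Write $V(t)=1-R(t)e^{-i\phi(t)}$, with $R(t)\ge1$ and $\phi(t)\in[0,\pi]$, and define the nondecreasing Lipschitz function
$$
\Phi(t)=\min\Big\{\psi,\ \max_{t_0\le s\le t}\phi(s)\Big\}.
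$$
Where $\Phi(t)\ne\phi(t)$, the function $\Phi$ is locally constant. Where the two agree, the last term of (4.3) is $2\kappa(1-R)\le0$. By the chain rule, $e^{-\tau\Phi}E_\Phi(L,W,V)$ is therefore nonincreasing. Its initial value is $(1-\kappa^2)(L(t_0)-\ell_0)\le0$.

From now on, evaluate $L,W,V$ at time $T$. We claim $E_\psi\le0$. This is proved if $\Phi(T)=\psi$. Otherwise, the expression
$$
\langle n_\phi,V-v_\phi\rangle=1-R(T)\cos(\phi-\phi(T))
$$
increases with $\phi$ on $[\Phi(T),\psi]$, and ends at $-\sigma\cos\alpha\le0$. By (4.3), $e^{-\tau\phi}E_\phi$ is nonincreasing on that interval, and the claim follows.

Now fix $\phi=\psi$. By (3.1), adding $\sigma u$ to both $W$ and $V$ leaves $E$ unchanged. Writing $W+\sigma u=w+a\nu+b\,i\nu$ with $a,b$ real, we deduce
$$
|\ell u+a\nu+b\,i\nu|\ \le\ L\ \le\ \ell-\kappa b .
$$
Squaring gives
$$
2\ell a\cos\alpha+a^2+b^2\cos^2\alpha\le0 .
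$$
If $\ell=0$, then $a=b=0$, so $|W+\sigma u|=\rho$. Otherwise $a\le0$ and $a^2+b^2\le-2\ell a/\cos\alpha$. In that case $w=\rho\nu$, so $\rho\cos\alpha-\ell=\langle v,u\rangle\ge0$, and
$$
|W+\sigma u|^2=\rho^2+2\rho a+a^2+b^2\le\rho^2+2a\Big(\rho-\frac\ell{\cos\alpha}\Big)\le\rho^2 .
$$
Finally, $|W|\le|W+\sigma u|$, because $W$ and $u$ both lie in the closed first quadrant. ∎

To produce a pursuit we use Haddad's viability theorem [7] (see also [1, Section 3.3]). Recall that the *tangent cone* to a set $K$ at $z\in K$ consists of the limits of sequences $(z_j-z)/t_j$, with $z_j\in K$ and $t_j\downarrow0$.

> Let $K$ be a locally compact subset of a Euclidean space, and let $F$ be an upper semicontinuous set-valued map on $K$ with nonempty compact convex values. If $F(z)$ meets the tangent cone to $K$ at every $z\in K$, then from each point of $K$ there starts an absolutely continuous solution of $z'\in F(z)$ that stays in $K$ for some positive time.

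**Theorem 4.2 (Sharp distance decrease).** *Consider closed sets $X,Y\subset\mathbf E$ and points $x\in X$ and $y\in P_Y(x)$. Suppose that (1.1) holds for all points of $X\setminus Y$ and $Y\setminus X$ within distance $2|x-y|$ of $x$. Then*
$$
d(y,X)\le\rho\,|x-y| .
$$

**Proof.** We may assume $|x-y|=1$. Suppose that $d(y,X)>\rho$.

*The motion.* The set
$$
K=\{(p,q)\in X\times Y:\ |p-x|<1,\ |q-y|<\rho\}
$$
is locally compact, and its elements satisfy $p\notin Y$ and $q\notin X$. With $u=(p-q)/|p-q|$, define
$$
F(p,q)=\{(a,b):\ -\langle a,u\rangle\ge\kappa|a|,\ \ \langle b,u\rangle\ge\kappa|b|,\ \ \langle b-a,u\rangle=1\}.
$$
This map has nonempty convex values and closed graph, and is bounded. Hence it is upper semicontinuous.

Suppose $d(u,-N_X(p))\ge\kappa$. The slope estimate in [4, Section 4] states that
$$
\limsup_{X\ni\tilde p\to p}\frac{|p-q|-|\tilde p-q|}{|\tilde p-p|}\ \ge\ d(u,-N_X(p)).
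$$
Thus $X$ has a unit tangent vector $a$ at $p$ with $-\langle a,u\rangle\ge\kappa$, and a multiple of $(a,0)$ lies in $F(p,q)$ and is tangent to $K$. The other alternative in (1.1) is symmetric.

We therefore obtain a maximal solution $(p(t),q(t))$ in $K$, starting at $(x,y)$. It is Lipschitz, and $L(t)=|p(t)-q(t)|$ equals $1-t$. It thus extends continuously to a final time $T\le1$, at which maximality forces
$$
|p(T)-x|=1\qquad\text{or}\qquad|q(T)-y|=\rho .
$$

*The initial phase.* Let $\theta(t)$ be the angle between $u(t)$ and $x-y$. Let $t_0$ be the supremum of the times $t\le T$ such that $q=y$ and $\theta<\alpha$ throughout $[0,t]$. On $[0,t_0]$ we have $|u'|\le1/(\tau L)$, and hence
$$
L\le e^{-\tau\theta}\le\cos\theta .
$$
Consequently $|p-x|^2=1-L(2\cos\theta-L)<1$ there, so $t_0<T$.

We claim $\theta(t_0)=\alpha$. If not, then for a short time after $t_0$, the vector $x-q$ makes an angle less than $\alpha$ with $u$. A nonzero velocity $q'$ makes an angle at most $\frac\pi2-\alpha$ with $u$, and so gives $|q-x|'<0$. Since $|q-x|$ starts at its least possible value $d(x,Y)=1$, the point $q$ cannot move. This contradicts the definition of $t_0$.

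*Reduction to the plane.* The map
$$
z\ \mapsto\ \langle z-y,x-y\rangle+i\,d\big(z,\ y+\mathbf R(x-y)\big)
$$
is nonexpansive, sends $x$ to $1$ and $y$ to $0$, and preserves distances to these two points. The images $W,V$ of $p,q$ therefore satisfy (4.1) and (4.2). At all times, moreover,
$$
|W|>\rho,\qquad |W-1|\le1,\qquad \operatorname{Im}W\ge0,\qquad |V|\le\rho .
$$
In particular, $W$ stays in the closed first quadrant. We now rule out each way in which the motion can end.

*Case 1: $|W(T)-1|=1$.* Replace $V(t)$ by its projection $v_{\phi(t)}$ onto the closed unit disc centred at $1$. This projection is nonexpansive and fixes $W(t)$, so (4.1) persists. If $\phi(t)$ ever reaches $\psi$, Theorem 4.1 gives a contradiction.

Otherwise $W(T)=v_\omega$ with $\phi(T)<\psi<\omega\le\pi$. For $\phi(T)\le\phi\le\psi$ we have $\sin\frac{\omega-\phi}2\le L(T)\le\cos\alpha$, so
$$
\frac d{d\phi}|v_\omega-v_\phi|=-\cos\frac{\omega-\phi}2\le-\kappa .
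$$
We can therefore prolong the motion, preserving (4.1): hold $W$ fixed, move $V$ along the circle to $v_\psi$ at unit speed, and set $L'=-\kappa$. Theorem 4.1 again gives a contradiction.

*Case 2: $|V(T)|=\rho$ and $\arg V(T)\le\pi-\psi$.* Since $|V(T)-1|\ge1$, we have $\arg V(T)\ge\frac\pi2-\frac\chi2\ge\arg w_\psi$. Lemma 3.2(c) shows $h_\psi(V(T))\ge0$. As $h_\psi(0)<0$, at some time we have $V=v_\psi+su_\psi$ with $s$ real. If $s>0$, then (3.2) forces $|V|\ge s\ge2\cos\alpha>\rho$, which is impossible. Thus $s\le0$, and Theorem 4.1 gives a contradiction.

*Case 3: $|V(T)|=\rho$ and $\arg V(T)>\pi-\psi$.* By (3.3), the angle between $W(T)$ and $V(T)$ is at least $\frac\pi2-\frac\psi2\ge\frac{3\pi}8$. Hence
$$
L(T)\ge2\rho\sin\tfrac{3\pi}{16}>1.1\rho .
$$
However, $V$ has travelled a distance at least $\rho$, and $\psi\le\chi\le\frac\pi3\rho$. Lemma 3.1(b) therefore gives
$$
L(T)\le\ell_0-\kappa\rho\le\rho+\kappa(\psi-\rho)<1.05\rho .
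$$
This contradiction completes the proof. ∎

## 5. A spiral of discs

To attain the factor $\rho$ at every step, we join infinitely many copies of the curves in Section 3. The difficulty is that (1.1) constrains all pairs of points, including those in different copies. Turning through the angle $\psi$ at each step resolves it.

Define
$$
\lambda=\rho e^{-i\psi},\qquad S(z)=\lambda(z-1),\qquad z_m=S^m(1)\quad(m\in\mathbf Z).
$$
Thus $z_0=1$, $z_1=0$ and $z_2=-\lambda$. The similarity $S$ has the fixed point $\bar z=1-(1-\lambda)^{-1}$, and
$$
z_m-\bar z=\lambda^m(1-\bar z). \tag{5.1}
$$
Let $D_m$ be the open disc with centre $z_m$ and radius $\rho^m$. Its boundary contains $z_{m+1}$.

Write $\rho=e^{-\mu}$ and $\gamma=\mu/\psi$. Since $\rho\le e^{-\alpha\tau}\le\cos^2\alpha$ and $\psi<\alpha$, we have
$$
\gamma\ge\tau\ge\tan\psi,\qquad \rho<\cos\psi. \tag{5.2}
$$
In particular $|1-\lambda|<1$, so $\bar z$ lies outside the closure of each disc.

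**Lemma 5.1.** *If $|m-k|\ge2$, then $D_m$ and $D_k$ have disjoint closures.*

**Proof.** We must show that the ratio
$$
\frac{|z_j-z_0|}{1+\rho^j}=\frac{|1-\lambda^j|}{|1-\lambda|(1+\rho^j)}=\frac{\sqrt{1-g_j^2}}{|1-\lambda|},
\qquad\text{where } g_j=\frac{|\cos(j\psi/2)|}{\cosh(j\mu/2)},
$$
exceeds one for $j\ge2$. For $j=2$ this holds because $|1+\lambda|\ge1+\rho\cos\psi>1+\rho^2$. It now suffices to prove $g_j\le g_2$, which is clear when $j\psi/2\le\pi-\psi$. Otherwise $(j-2)\mu/2>\gamma(\pi-2\psi)\ge\tan\psi$, and then
$$
\cosh\frac{j\mu}2\ge\cosh\mu\,\cosh(\tan\psi)\ge\cosh\mu\,\sqrt{1+\tan^2\psi}=\frac1{g_2}. \qquad∎
$$

Next, consider the two closed sectors
$$
\Sigma=\{te^{i\omega}: t\ge0,\ \alpha\le\omega\le\pi-\psi\},\qquad
\Lambda=\{1-te^{-i\sigma}: 0\le t\le1,\ 0\le\sigma\le\tfrac\pi2-\alpha\}.
$$

**Lemma 5.2.** *For every $j\ge0$, we have $S^{j+1}(\Lambda)\subset\Sigma$.*

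**Proof.** The sector $S^{-1}(\Sigma)$ is defined by the two inequalities
$$
f_\beta(z):=\operatorname{Im}\big((z-1)e^{-i\beta}\big)\ge0,\qquad \beta\in\{0,\ \alpha+\psi\}.
$$
We check them at a point $z=S^j(1-te^{-i\sigma})$ of $S^j(\Lambda)$, where
$$
f_\beta(z)=\sum_{k=0}^{j-1}\rho^k\sin(\beta+k\psi)+t\rho^j\sin(\beta+j\psi+\sigma).
$$

Suppose first that $(j-1)\psi\le\frac\pi2$. Since $\beta\le\frac\pi2$, every term under the summation sign is nonnegative. So is the final term, if $\beta=0$ or $j=0$. In the remaining case its angle is at most $\pi+2\psi$, so it is at least $-\sin2\psi$. The term with $k=0$ compensates, because $\sin(\alpha+\psi)\ge\sin2\psi$.

Now suppose $(j-1)\psi>\frac\pi2$, and write $1-\lambda=se^{i\eta}$ with $s>0$ and $0<\eta<\frac\pi2$. Then
$$
\cot\eta=\frac{e^\mu-\cos\psi}{\sin\psi}\ge\gamma\ge\tau ,
$$
so $\eta\le\frac\pi2-\alpha$, and hence $\eta\le\eta+\beta\le\pi-\eta$. It follows that
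$$
f_\beta(\bar z)=\frac{\sin(\eta+\beta)}s\ge\frac{\sin\eta}s=\frac{\rho\sin\psi}{s^2}.
$$
Since $|z-\bar z|\le\rho^j(1+1/s)$, it suffices to prove
$$
\frac{s(1+s)}{\sin\psi}\le\rho^{1-j}. \tag{5.3}
$$
We have $s^2=\sin^2\psi+(\cos\psi-\rho)^2$, and
$$
0\le\cos\psi-\rho\le(1-\rho)\cos\psi\le\gamma\psi\cos\psi\le\gamma\sin\psi .
$$
Therefore $s\le\sqrt{1+\gamma^2}\,\sin\psi\le\gamma$, the last step by (5.2). The left side of (5.3) is thus at most
$$
(1+\gamma)\sqrt{1+\gamma^2}\le e^{3\gamma/2}\le e^{\gamma(j-1)\psi}=\rho^{1-j}. \qquad∎
$$

We now describe two arcs, both ending at $v_\chi$, with that endpoint omitted. The first is the circular arc
$$
B=\{v_\phi:0\le\phi<\chi\}.
$$
The second arc, $A$, starts at $1$ and has up to three pieces. On each we write the unit tangent as $ie^{i\omega}$.

- The *spiral piece* is $e^{(i-\tau)a}$ for $0\le a\le\alpha$. Here $\omega=\alpha+a$.
- The *middle piece* is $w_\phi$ for $0\le\phi\le\psi$. Here $\omega=2\alpha-\phi$.
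- The *circular piece*, present only if $\ell_\psi>0$, is $\rho e^{i\omega}$ for $2\alpha-\psi\le\omega<\frac\pi2-\frac\chi2$.

By Lemma 3.1, the pieces form a $C^1$ arc, along which the argument strictly increases. That lemma and the inequality $e^{-\tau a}\le\cos a$ also give
$$
A\subset D_0\setminus D_1,\qquad B\subset D_1\setminus D_0 .
$$
Along $A$ we have $\alpha\le\omega<\pi$, so $\langle z-1,e^{i\alpha}\rangle$ is nonincreasing, and hence $A\subset\Lambda$. We also have $B\subset\Lambda$, since $\chi\le\frac\pi2-\alpha$.

Put $\Gamma=B\cup S(A)$. Apart from their common *tip* $0$, the arc $B$ lies in the open right half-plane, and $S(A)\subset S(\Lambda)$ lies in the open left half-plane. Thus $\Gamma$ is a simple arc crossing $D_1$, and it cuts that disc into two components. Since $B\subset\Sigma$, Lemma 5.2 shows
$$
S^j(\Gamma)\subset\Sigma\qquad(j\ge0). \tag{5.4}
$$
Let $O$ be the component of $D_1\setminus\Gamma$ containing $D_1\setminus\Sigma$. We call the remainder $H=D_1\setminus O$ the *horn*.

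The discs $D_0$ and $D_2$ lie in the open right and left half-planes respectively, so neither meets $\Gamma$. The connected sets $D_1\cap D_0$ and $D_1\cap D_2$ both meet $D_1\setminus\Sigma$, and hence lie in $O$. Together with Lemma 5.1, this shows that each horn $H_m=S^{m-1}(H)$ meets no disc except $D_m$.

Writing $O_m=S^{m-1}(O)$, we define the closed sets
$$
X=\mathbf C\setminus\Big(\bigcup_{m\text{ odd}}D_m\cup\bigcup_{m\text{ even}}O_m\Big),\qquad
Y=\mathbf C\setminus\Big(\bigcup_{m\text{ even}}D_m\cup\bigcup_{m\text{ odd}}O_m\Big). \tag{5.5}
$$
Both sets contain every point outside the discs, and in particular $\bar z$. Inside an even disc, $X$ is just the horn and $Y$ is absent. In odd discs the roles are reversed.

## 6. Main result

It remains to check that the sets (5.5) satisfy (1.1). We say that a point $p$ of a horn *sees* a point $z\ne p$ if $z-p$ makes an angle less than $\alpha$ with some nonzero proximal normal to the horn at $p$. This relation is invariant under $S$, and interior points see nothing.

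The set $O$ borders $B$ on the side of $D_0$. It therefore lies on the left as we traverse $\Gamma$ inwards along $B$ and then outwards along $S(A)$. Hence the only possible unit proximal normal to $H_1$ at $v_\phi\in B\setminus\{0\}$ is $n_\phi$, and the only one to $H_0$ at a point of $A\setminus\{1\}$ is $-e^{i\omega}$. In particular,
$$
\text{if } w_\phi\in A \text{ or } v_\phi\in B\setminus\{0\} \text{ sees } z,\ \text{ then } h_\phi(z)<0. \tag{6.1}
$$

**Lemma 6.1.** *(a) No point of $\Sigma$ is seen by the tip $0$, or by a point $p\neq1$ of the spiral piece.*

*(b) No point of $\Sigma\setminus(D_0\cup D_1)$ is seen by a point of $(A\setminus\{1\})\cup B$.*

**Proof.** (a) The two arcs leave the tip in directions with arguments $\frac\pi2$ and $\frac\pi2+\alpha-\psi$. A proximal normal makes an angle at least $\frac\pi2$ with these directions, and so with all directions between them. Every direction in $\Sigma$ is within $\frac\pi2-\alpha$ of such a direction, which proves the first claim. The point $e^{(i-\tau)a}$ sees only points with $\operatorname{Im}(ze^{-ia})<0$, and none of these lies in $\Sigma$.

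(b) Let $z\in\Sigma\setminus(D_0\cup D_1)$. Since $\arg w_\psi\le\frac\pi2-\frac\psi2$, parts (b) and (c) of Lemma 3.2 together give $h_\psi(z)\ge0$. By Lemma 3.2(a) and (6.1), no point of the middle piece sees $z$.

Next consider $v_\phi\in B\setminus\{0\}$. If $\arg z\le\arg v_\phi$, we apply Lemma 3.2(b) and (6.1). Otherwise $z$ lies to the left of the line directed from $0$ through $v_\phi$. The directions in which $v_\phi$ sees have arguments in
$$
(-\phi-\alpha,\ \alpha-\phi)\subset(\arg v_\phi-\pi,\ \arg v_\phi),
$$
and so lead to the right of that line.

Finally, consider a point $\rho e^{i\omega}$ of the circular piece. It sees along rays with directions $-e^{i(\omega+\beta)}$, where $|\beta|<\alpha$. Such a ray leaves $D_1$ at $-\rho e^{i(\omega+2\beta)}$, after which its points have arguments between $\pi+\omega+2\beta$ and $\pi+\omega+\beta$. These arguments lie in $(\pi-\psi,\ 2\pi+\alpha)$, so the ray misses $z$. ∎

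**Proposition 6.2.** *The sets (5.5) satisfy (1.1) for all $x\in X\setminus Y$ and $y\in Y\setminus X$.*

**Proof.** Suppose (1.1) fails. Approximating normals by proximal normals, we find two points, in horns of opposite parity, that see each other. After applying a power of $S$, we may call them $p\in H_0$ and $q\in H_k$, with $k$ odd and positive. Then
$$
p\in S^{-1}(B)\cup A,\qquad q\in S^{k-1}(\Gamma).
$$
If $p\in S^{-1}(B)$, then $S(p)\in B$ sees $S(q)\in H_{k+1}$. By (5.4), the latter point lies in $\Sigma\setminus(D_0\cup D_1)$, contrary to Lemma 6.1(b). Hence $p\in A\setminus\{1\}$. The same lemma now excludes $k\ge3$, so $q\in\Gamma\subset\Sigma$.

By Lemma 6.1(a), the point $p$ lies on the middle or circular piece. Thus $p\in\Sigma$, so $q\ne0$ by the same lemma. On these pieces $2\alpha-\psi\le\omega<\pi$, and since $p$ sees $q$,
$$
\arg(p-q)\in\big(\alpha-\psi,\ \tfrac{3\pi}2\big)\pmod{2\pi}. \tag{6.2}
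$$
Three possibilities remain.

First, suppose $q\in S(A)$. Then $\operatorname{Re}(p-q)>0$, so (6.2) places the argument in $(\alpha-\psi,\frac\pi2)$. But the normal at $q$ is $-e^{i(\omega'-\psi)}$ for some $\omega'\in[\alpha,\pi)$. Since $q$ sees $p$, the argument also lies in $(\pi-\psi,\ 2\pi+\alpha-\psi)$, a contradiction.

Secondly, suppose $q=v_{\phi'}$ with $\phi'\ge\psi$. Then $q$ sees only in directions with arguments in $(-\frac\pi2,\ \alpha-\psi)$, contradicting (6.2).

Lastly, suppose $q=v_{\phi'}$ with $\phi'<\psi$. If $p=w_\phi$ with $\phi\le\phi'$, then Lemma 3.2(a) gives $h_\phi(q)\ge0$, so $p$ does not see $q$. If $p=w_\phi$ with $\phi>\phi'$, then $h_\phi(p)=0$, while if $p$ is on the circular piece, then $h_\psi(p)\ge0$ by Lemma 3.2(c). In both of these cases Lemma 3.2(a) gives $h_{\phi'}(p)\ge0$, so $q$ does not see $p$. ∎

**Proof of Theorem 2.1.** (a) Suppose $z_0$ is within distance $\delta$ of the given common point, so that $|z_1-z_0|\le\delta$. For small $\delta$, induction using Theorem 4.2 shows that
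$$
|z_{m+1}-z_m|\le\rho^m\delta ,
$$
and that all iterates stay within distance $\delta+\delta/(1-\rho)$ of that point. The sequence therefore converges with R-linear rate $\rho$, and its limit lies in both sets.

(b) Take the sets (5.5), which satisfy (1.1) by Proposition 6.2. For even $m$, the tip $z_m$ lies in $X$, the disc $D_m$ misses $Y$, and its boundary point $z_{m+1}$ lies in $Y$. Hence $z_{m+1}\in P_Y(z_m)$. Odd $m$ is symmetric, and (5.1) gives the result.

(c) We push each circle $\partial D_m$ slightly outwards, except at $z_{m+1}$. First choose a smooth vector field $\xi_0$, with compact support in $\mathbf C\setminus\{\bar z\}$ and vanishing at every $z_m$, such that
$$
\langle\xi_0(z),z-z_m\rangle\ge0\qquad(z\in\partial D_m,\ m\in\mathbf Z),
$$
with strict inequality when $m=0$ and $z\ne z_1$. To find it, note that each point of $\partial D_0$ lies on at most one other circle, and the two circles are not tangent there. A constant field thus works near each point of $\partial D_0$ other than $z_1=0$. That point lies on no other circle, and near it the field $-|z|^2$ works. We patch these fields together with nonnegative cutoff functions.

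The sum $\xi=\sum_{m\in\mathbf Z}\lambda^m\,\xi_0\circ S^{-m}$ has boundedly many nonzero terms at each point. It is therefore Lipschitz on $\mathbf C$, zero at $\bar z$, and smooth elsewhere. For small $\epsilon>0$, the map $G(z)=z+\epsilon\xi(z)$ is a homeomorphism of the plane, and a diffeomorphism away from $\bar z$. It fixes $\bar z$ and every $z_m$. It turns all chords, and all normals away from $\bar z$, through angles that are uniformly $O(\epsilon)$. Hence $G(X)$ and $G(Y)$ have constant $\kappa'$ when $\epsilon$ is small.

By construction, $G$ sends $\partial D_m\setminus\{z_{m+1}\}$ outside the closure of $D_m$. The connected set $(\operatorname{cl}D_m)\setminus\{z_{m+1}\}$ thus misses the boundary of $G(D_m)$. It contains $z_m$, so it lies in $G(D_m)$. Consequently $z_{m+1}$ is the unique nearest point to $z_m$ in the other set. ∎

We close this section by verifying (2.3). For small $\alpha$, the minimum in (2.1) is the second term. With $\theta=\alpha-\psi$, that equation reads
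$$
(2e^{\alpha\tau}\cos\alpha-1)e^{-\tau\theta}=\cos\theta+\cot\alpha\,\sin\theta .
$$
The first factor is $1+\alpha^2+\frac34\alpha^4+O(\alpha^6)$. We deduce successively that $\theta=O(\alpha^3)$, that $\theta=\alpha^3+O(\alpha^5)$, and that $\cot\alpha\sin\theta=\alpha^2-\frac14\alpha^4+O(\alpha^6)$. Hence
$$
1-\rho=\frac{\sin\theta}{\sin\alpha}=\alpha^2+\tfrac14\alpha^4+O(\alpha^6)=\kappa^2+\tfrac7{12}\kappa^4+O(\kappa^6).
$$
For $\alpha$ near $\frac\pi2$, the minimum is the first term, so $e^{-\tau\psi}=1-\ell_0/(2\cos\alpha)$ and $\rho=2\sin\frac\psi2\sim\frac12e^{-\alpha\tau}$. The second formula follows, since $\alpha\tau=\pi/(2\cos\alpha)-1+o(1)$.

## 7. Semi-algebraic sets

The sets (5.5) keep turning as we magnify them around $\bar z$. Semi-algebraic sets cannot do this. Call a closed set $X$ *derivable* at $\bar z\in X$ if the sets $(X-\bar z)/t$ converge to the tangent cone as $t\downarrow0$, in the sense of pointwise convergence of distance functions. Closed convex sets are derivable everywhere. By the curve selection lemma, so are closed semi-algebraic sets.

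For such sets, the rate of two lines is the worst possible. The following result is analogous to the angle estimates for regular sets in [11, 12], but its proof uses only the tangent cones at the limit.

**Theorem 7.1 (Derivable sets).** *Suppose a sequence of alternating projections converges to $\bar z\in X\cap Y$ without reaching $X\cap Y$. If the closed sets $X$ and $Y$ are derivable at $\bar z$, and intrinsically transversal there with constant $\kappa$, then*
$$
\limsup_{m\to\infty}\frac{|z_{m+1}-\bar z|}{|z_m-\bar z|}\ \le\ \max\{1-2\kappa^2,\,0\}.
$$

**Proof.** Assume $\bar z=0$, and denote the two tangent cones by $T_X$ and $T_Y$. Define $\theta_m\in[0,\frac\pi2]$ by
$$
\sin\theta_m=\frac{|z_{m+1}-z_m|}{|z_m|}.
$$
Theorem 4.2 shows $\sin\theta_m\ge1-\rho$ for large $m$, so $\theta=\liminf\theta_m$ is positive.

Consider any subsequence of fixed parity, say even, along which $z_m/|z_m|\to a$ and $z_{m+1}/|z_m|\to b$. Derivability gives $a\in T_X$ and $b\in P_{T_Y}(a)$. Since $T_Y$ is a cone, $b$ is orthogonal to $a-b$, so $|b|=\lim\cos\theta_m$. The upper limit in the theorem therefore equals $\cos\theta$, and we may assume $\theta<\frac\pi2$.

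Choose the subsequence so that $\theta_m\to\theta$. The unit vector $c=b/\cos\theta\in T_Y$ then makes the angle $\theta$ with $a$. Furthermore,
$$
d(a,T_Y)=\sin\theta,\qquad d(c,T_X)=\lim\sin\theta_{m+1}\ge\sin\theta ,
$$
so $(\cos\theta)a\in P_{T_X}(c)$. By scaling, $c-(\cos\theta)a$ is a proximal normal to $T_X$ at $a$, and $a-(\cos\theta)c$ is a proximal normal to $T_Y$ at $c$. These normals make the angle $\theta/2$ with $c-a$ and $a-c$ respectively.

A point displaced slightly from $a$ along the first normal has $a$ as its unique projection onto $T_X$. Projecting it onto $X/t$ gives points converging to $a$, with proximal normals converging in direction. These points lie outside $Y/t$ for small $t$, because $a\notin T_Y$. The same argument applies at $c$. Passing to the limit in (1.1) yields $\sin\frac\theta2\ge\kappa$, and hence $\cos\theta\le1-2\kappa^2$. ∎

For $\kappa<1/\sqrt2$, two lines at the angle $2\alpha$ attain this bound. As $\kappa\downarrow0$, the worst closed sets therefore need asymptotically twice as many projections per digit of accuracy as the worst semi-algebraic sets. For $\kappa\ge1/\sqrt2$, local convergence for semi-algebraic sets is finite or superlinear, whereas for closed sets it can be merely linear for every $\kappa<1$.
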